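# THE CRITICAL HESSIAN BATCH SIZE OF ADAPTIVE STOCHASTIC NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recently proposed SN-GAG method divides a subsampled Newton direction, coordinate by coordinate, by an Adam-type denominator. We ask how many Hessian samples make this combination stable. For $d$ variables and component condition number $\kappa$, we prove that the worst-case critical batch size is

$$(1+o(1))\,\frac{\kappa}{16}\sqrt{\frac{d\kappa}{d+\kappa}}\qquad\text{as }\min\{d,\kappa\}\to\infty .$$

Above this size, the method converges locally at a linear rate for all small learning rates. For every batch size below it, there is a ridge regression problem on which the method almost surely fails to converge, from every non-optimal starting point and for every small learning rate. The threshold can be of order $\kappa^{3/2}$, so failure can occur although the sampled Hessian has vanishing relative error and each ingredient of the method is stable alone. We also show that, asymptotically, eight times the critical size gives convergence from arbitrary starting points on ridge regression. Finally, a refined Newton direction needs only $O(\kappa\log(2+d))$ Hessian samples per step.

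## 1 INTRODUCTION

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Stochastic gradients for (1) are commonly preconditioned in one of two ways. Adaptive gradient methods use a positive diagonal matrix $D_k$ built from past gradients. Stochastic Newton (SN) methods use the inverse $Q_k$ of a Hessian computed on $b$ samples. The paper *Adaptive Second-Order Stochastic Optimization* (ASO) composes the two. Apart from momentum, its SN-GAG method is

$$x_{k+1}=x_k-\eta D_kQ_kV_k,\tag{2}$$

where $V_k$ is a variance-reduced gradient.

Let $H$ be the Hessian at the minimizer and $\bar D$ the mean diagonal scaling there. The linearized mean dynamics of (2) are governed by $\bar D\,\mathbb E[Q_k]\,H$. A product of two positive definite matrices has positive eigenvalues, but a product of three need not. Exact Hessians cancel the last two factors, while subsampled Hessians cancel them only approximately. This raises the question studied here: **how large must $b$ be before coordinatewise learning rates are safe?**

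### 1.1 RELATED WORK

**Subsampled Newton Methods.** A batch of size $O(\kappa\log d)$ gives a constant-factor spectral approximation of the Hessian. This suffices for fast local convergence of variance-reduced Newton methods with scalar steps (Dereziński, 2022). For coordinatewise steps, Theorem 1 of ASO asserts a linear rate with no condition on $b$, assuming gradient bounds along the iterates. Its proof discards nonnegative terms between its inequalities (49) and (50), and we do not use it.

**Inversion Bias.** The closest work studies the gap between $\mathbb E[Q_k]$ and $H^{-1}$. Dereziński et al. (2021) proved upper and lower bounds for sketches. Niu et al. (2025) characterized and corrected the bias of row sampling. These results are stated in the positive semidefinite order. Converting a relative bias of order $\kappa/b$ to the Euclidean norm costs a factor $\sqrt\kappa$, which suggests taking $b$ of order $\kappa^{3/2}$. That estimate is too large by a factor $\sqrt{\kappa/d}$ when $d\ll\kappa$, and it gives no necessary condition. We use the leave-one-out technique of this literature and determine the worst-case numerical radius of the leading bias term, including its constant.

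**Non-convergence of Adaptive Methods.** The examples of Reddi et al. (2018) and Heilman & Mohanty (2026) exploit dependence between Adam's numerator and denominator. In our setting, variance reduction removes this effect to leading order. The relevant notion is instead stability under positive diagonal scaling, or D-stability (Arrow & McManus, 1958). Classical results on avoiding unstable points (Pemantle, 1990) require noise that persists at the equilibrium, whereas the noise in our steps vanishes there.

### 1.2 MAIN CONTRIBUTIONS

(1) We determine the critical Hessian batch size of SN-GAG with its sharp leading constant, uniformly in the ratio $d/\kappa$ (Theorems 1 and 2). Both directions concern the stochastic algorithm itself, including momentum and the evolving denominator.

(2) For quadratic components, we give a condition for convergence from arbitrary starting points. For ridge regression it is optimal up to an asymptotic factor of eight (Theorem 3).

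(3) We show that iterative refinement replaces the square-root factor by a logarithm (Theorem 4).

## 2 PRELIMINARIES

### 2.1 BASIC NOTATIONS

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The average of the $f_i$ over a batch $\mathcal S$ is $F_{\mathcal S}$. The minimizer of $F$ is $x_*$, and $H=\nabla^2F(x_*)$. Squares, roots and quotients of vectors are taken coordinatewise.

### 2.2 ADAPTIVE GRADIENT METHODS

The general adaptive gradient (GAG) rule of ASO has the quasi-hyperbolic form of Ma & Yarats (2019). Given a direction $p_k$ and a gradient $g_k$, it sets

$$\begin{aligned}G_{k+1}&=\beta_1G_k+(1-\beta_1)p_k,\qquad U_{k+1}=\beta_2U_k+(1-\beta_2)g_k^2,\\ x_{k+1}&=x_k-\eta\,\frac{\alpha_1G_{k+1}+(1-\alpha_1)p_k}{\sqrt{\alpha_2U_{k+1}+(1-\alpha_2)g_k^2}+\epsilon}.\end{aligned}\tag{3}$$

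Here $\alpha_1,\alpha_2\in[0,1]$, $\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$. The choices $(\alpha_1,\alpha_2)=(1,1)$ and $(0,1)$ give the Adam and RMSProp rules.

### 2.3 ASSUMPTIONS

**Assumption 1.** *Each $f_i$ has a Lipschitz Hessian satisfying $\mu I\preceq\nabla^2f_i\preceq LI$, where $\mu>0$ and $\kappa=L/\mu\ge2$.*

**Assumption 2.** *All batches are independent. Each is drawn uniformly, either with or without replacement.*

Throughout, we set

$$K=\kappa-1,\qquad \nu=\frac{dK}{d+K},\qquad d_{\rm eff}=\operatorname{tr}(I-\mu H^{-1})\le d.$$

*Ridge regression* means $f_i(x)=\frac12(a_i^Tx-y_i)^2+\frac12\|x\|^2$ with $\|a_i\|^2\le K$ and $\mu=1$. In this case $\operatorname{tr}(H-I)\le K$, so concavity of $t/(1+t)$ gives $d_{\rm eff}\le\nu$.

**Definition 1.** *A method converges at radius $R$ if there are $\eta_0,c_1,c_2>0$ such that, for all $\eta\in(0,\eta_0]$ and all $x_0$,*

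$$\mathbb P\big(\|x_k-x_*\|\le c_1e^{-c_2\eta k}\ \text{for all }k\big)\ge1-\|x_0-x_*\|/R.$$

*It is locally stable if it converges at some radius $R>0$.*

The constants may depend on $R$, the problem and the other hyper-parameters.

## 3 STOCHASTIC NEWTON ALGORITHMS WITH COORDINATEWISE LEARNING RATES

### 3.1 SN-GAG

Algorithm 1 states the method of ASO with a single iteration counter. Its gradient estimator is that of Johnson & Zhang (2013).

---

**Algorithm 1** SN-GAG

**Require:** $x_0$, inner loop size $M$, batch sizes $B$ and $b$, and the parameters of (3)

Set $G_0=U_0=0$. **For** $k=0,1,\dots$:

1. Set $\tilde x_k=x_{M\lfloor k/M\rfloor}$. Draw batches $\mathcal S_k$ and $\mathcal T_k$ of sizes $B$ and $b$.
2. Set $g_k=\nabla F_{\mathcal S_k}(x_k)$ and $V_k=g_k-\nabla F_{\mathcal S_k}(\tilde x_k)+\nabla F(\tilde x_k)$.
3. Set $p_k=(\nabla^2F_{\mathcal T_k}(x_k))^{-1}V_k$.
4. Apply (3).

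---

**Remark 1.** The central object is the nonsymmetric matrix

$$A=PH,\qquad P=\mathbb E\big[(\nabla^2F_{\mathcal T}(x_*))^{-1}\big].\tag{4}$$

Its eigenvalues are positive, but its diagonal need not be. For ridge regression with features $(4,12)$ and $(2,1)$ and with $b=1$, we have $A_{11}=\frac12(\frac{395}{161}-\frac{14}3)<0$. If the first coordinate has a much larger learning rate than the second, the mean dynamics are unstable.

### 3.2 CONVERGENCE ANALYSIS FOR SN-GAG

#### 3.2.1 STABILITY ABOVE THE THRESHOLD

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\nu\ge1$. If*

$$b\ge K\Big(\frac{\sqrt\nu}{16}+15\nu^{1/4}\Big),$$

*then SN-GAG is locally stable for every choice of $B,M,\alpha_1,\alpha_2,\beta_1,\beta_2,\epsilon$.*

*Proof.* See Appendix C.1. □

#### 3.2.2 NON-CONVERGENCE BELOW THE THRESHOLD

**Theorem 2.** *There is an absolute constant $\nu_0$ with the following property. Fix $d$ and $K$ with $\nu\ge\nu_0$, a sampling scheme as in Assumption 2, and any $B,M,\alpha_1,\alpha_2,\beta_1,\beta_2,\epsilon$ with $\alpha_2>0$. For every integer*

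$$1\le b\le K\Big(\frac{\sqrt\nu}{16}-50\nu^{1/4}\Big),$$

*there are a ridge regression problem and constants $r,\eta_0>0$ such that SN-GAG satisfies*

$$\mathbb P\Big(\limsup_{k\to\infty}\|x_k-x_*\|\ge r\Big)=1$$

*for every $\eta\in(0,\eta_0]$ and every $x_0\ne x_*$.*

*Proof.* See Appendix C.2. □

The critical batch size, in the worst case over problems and over $n$, is therefore

$$b_{\rm crit}=\big(1+O(\nu^{-1/4})\big)\frac{K\sqrt\nu}{16}.$$

This is asymptotic to $\kappa\sqrt d/16$ when $1\ll d\ll\kappa$, and to $\kappa^{3/2}/16$ when $1\ll\kappa\ll d$.

**Remark 2.**

(1) The failure requires both ingredients. With a constant scalar denominator, or with $p_k=V_k$, the linearization is a product of two positive definite matrices. The proofs of Lemmas 5 and 6 then give local stability for every $b\ge1$.

(2) The failure persists for very accurate Hessians. Take $d=K$, $b\sim b_{\rm crit}/2$ and sampling with replacement. By the matrix Chernoff inequality (Tropp, 2012), the sampled Hessian lies between $(1-\xi)H$ and $(1+\xi)H$ with probability at least $1-1/d$, where $\xi=O(\kappa^{-1/4}\sqrt{\log\kappa})$.

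#### 3.2.3 CONVERGENCE FROM ARBITRARY STARTING POINTS

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $b\ge K(1+\frac12\sqrt{d_{\rm eff}})$. Then SN-GAG is locally stable. If the $f_i$ are quadratic, it converges at every radius. In particular, $b\ge K(1+\frac12\sqrt\nu)$ suffices for ridge regression.*

*Proof.* See Appendix C.3. □

## 4 REFINED STOCHASTIC NEWTON ALGORITHMS

### 4.1 REFINED SN-GAG

The obstruction comes from the bias $A-I$, which several small batches can reduce faster than one large batch. Algorithm 2 uses classical iterative refinement, in the spirit of the iterative Hessian sketch (Pilanci & Wainwright, 2016) and LiSSA (Agarwal et al., 2017).

---

**Algorithm 2** Refined SN-GAG

**Require:** the inputs of Algorithm 1 and an integer $t\ge1$

Run Algorithm 1 with step 3 replaced by the following. Set $p=0$ and repeat $t$ times, each time drawing fresh batches $\mathcal T,\mathcal T'$ of size $b$ with replacement:

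$$p\leftarrow p+(\nabla^2F_{\mathcal T}(x_k))^{-1}\big(V_k-\nabla^2F_{\mathcal T'}(x_k)p\big).$$

Set $p_k=p$.

---

### 4.2 CONVERGENCE ANALYSIS FOR REFINED SN-GAG

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $b\ge12K$ and $4^t\ge d_{\rm eff}$. Then Algorithm 2 is locally stable, and it converges at every radius if the $f_i$ are quadratic. Thus $O(\kappa\log(2+d_{\rm eff}))$ Hessian samples per step suffice.*

*Proof.* See Appendix C.3. □

## 5 CONCLUSION

Coordinatewise learning rates impose a Hessian sample requirement on stochastic Newton methods that a smaller base learning rate cannot remove. We determined this requirement to leading order and showed that iterative refinement avoids it. The results concern small learning rates, and the constant $\nu_0$ produced by our proof is large. Global convergence for non-quadratic losses and the quasi-Newton variant in ASO are not covered.

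## A LEMMAS ON THE INVERSION BIAS

In all proofs we take $\mu=1$ and $x_*=0$. This loses no generality: replacing $f_i(x)$ by $\mu f_i(x_*+x/\mu)$ maps the iterates to $\mu(x_k-x_*)$. Put $m=\min\{d,K\}$, so that $1\le m\le2\nu$.

For a random matrix $X\succeq0$ and random vectors $u,y$, the Cauchy–Schwarz inequality gives

$$|\mathbb E\,u^TXy|\le(\mathbb E\,u^TXu)^{1/2}(\mathbb E\,y^TXy)^{1/2}.\tag{5}$$

If $Y$ is a random matrix with $\|Y\|\le K$ and $W$ is a fixed symmetric matrix, then (5) and its trace version yield

$$\|\mathbb E[XY]\|\le K\sqrt{\|\mathbb EX\|\,\mathbb E\|X\|},\qquad \|W\mathbb E[XY]\|_F\le K\sqrt{\|W\mathbb E[X]W\|\operatorname{tr}\mathbb EX}.\tag{6}$$

A *law* $\mathcal P$ means a finitely supported distribution of a matrix $0\preceq C\preceq KI$. The main example is $C=\nabla^2f_i(0)-I$ with $i$ uniform. A *rank-one law* has $C=aa^T$. Write

$$\bar C=\mathbb EC,\qquad H=I+\bar C,\qquad \Xi(\mathcal P)=\mathbb E[H^{-1}CH^{-1}C].$$

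For every law,

$$\mathbb E[H^{-1}CH^{-1}]=H^{-1}-H^{-2}\preceq I/4,\qquad \mathbb E\|H^{-1}CH^{-1}\|\le m.\tag{7}$$

The last estimate bounds the norm both by $K$ and by the trace.

The constant $1/16$ comes from the following inequality.

**Lemma 1.** *Let $0\preceq C\preceq I$, $\|v\|=1$, $y\perp v$ and $r>0$. Suppose $y^TCv\ge\|y\|^2+y^TCy/r$. Then, for $\theta\in[0,1]$,*

$$(y-\theta v/4)^TC(y-\theta v/4)\le\frac{\theta^2+(1-\theta)^2r}{16}.$$

*Proof.* The case $y=0$ is immediate. Otherwise write $y=\rho e$ with $\rho>0$ and $\|e\|=1$. Set

$$q=e^TCe,\quad s=v^TCv,\quad z=e^TCv,\quad c=\theta/4,\quad \tau=r/(q+r).$$

The hypothesis says $\rho\le\tau z$. In particular $z>0$, so $q>0$.

The left side of the claim is $q\rho^2-2cz\rho+c^2s$. This is convex in $\rho$ and at most $c^2$ at $\rho=0$. At $\rho=\tau z$ it equals $z^2h+c^2s$, where $h=\tau(q\tau-2c)$, so we may assume $h>0$. Two applications of the AM–GM inequality give

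$$(1-q)h\le\frac{(\tau-2c)^2}4=c^2+\frac{\tau(\tau-\theta)}4\le c^2+\frac{(1-\theta)^2\tau}{16(1-\tau)}=c^2+\frac{(1-\theta)^2r}{16q}.$$

From $I-C\succeq0$ and $C^2\preceq C$ we get $z^2\le(1-q)\min\{1-s,q\}$. Hence $z^2h\le(1-s)c^2+(1-\theta)^2r/16$, which proves the claim. □

**Lemma 2.** *(a) For every law and every unit vector $x$, $|x^T\Xi x|\le K(\sqrt\nu/16+3\nu^{1/4})$.*

*(b) If $\nu\ge20$, some rank-one law and unit vector $x$ satisfy $x^T\Xi x\le-K\sqrt\nu/16+3K$.*

*Proof.* (a) For a random vector $y$, define the seminorm $[y]=(\mathbb E\,y^TCy)^{1/2}$. By (5) and (7), every fixed $u$ satisfies

$$|\mathbb E\,u^TH^{-1}Cy|\le\big(u^T(H^{-1}-H^{-2})u\big)^{1/2}[y]\le\tfrac12\|u\|\,[y].\tag{8}$$

Let $T=\sqrt m$, and let $\Pi$ be the spectral projection of $H$ onto eigenvalues at most $T$. Split $x=x_-+x_+$ with $x_-=\Pi x$. Then

$$[H^{-1}Cx_-]^2\le K^2x_-^T\bar Cx_-\le K^2T,\qquad [H^{-1}Cx_+]^2\le K^2m.$$

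Since $x_+^TH^{-1}x_+\le1/T$, inequality (8) gives

$$|x^T\Xi x_-|\le\tfrac12Km^{1/4},\qquad|x_+^T\Xi x_+|\le Km^{1/4}.\tag{9}$$

It remains to bound $x_-^T\Xi x_+$ when $x_+\ne0$. Put

$$v=x_+/\|x_+\|,\qquad y=\Pi H^{-1}Cv/K,\qquad W=(I-\Pi)H^{-1}.$$

Then $H^{-1}Cv=Ky+WCv$. The second part satisfies $[WCv]^2\le K^2\mathbb E\|WCW\|\le K^2m/T$.

For the first part, let $r=\operatorname{tr}(\bar C^\dagger C)/K$, where $\dagger$ denotes the pseudoinverse. Then $\mathbb Er\le d/K$. The range of $C$ lies in that of $\bar C$, so $C/K\preceq r\bar C$. Moreover $y\perp v$, and for $r>0$,

$$y^T(C/K)v=y^THy\ge\|y\|^2+y^T(C/K)y/r.$$

Apply Lemma 1 to $C/K$ with $\theta=d/(d+K)$. Its conclusion also holds when $r=0$, because then $C=0$. Taking expectations,

$$[y-\theta v/4]^2\le\frac{K\theta^2+d(1-\theta)^2}{16}=\frac\nu{16}.$$

Since $\mathbb E\,x_-^TH^{-1}Cv=x_-^T(I-H^{-1})v=0$, we may replace $y$ by $y-\theta v/4$ before applying (8). Using $\|x_-\|\|x_+\|\le\frac12$, we obtain

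$$|x_-^T\Xi x_+|\le\tfrac14\big(K\sqrt\nu/4+Km^{1/4}\big).$$

Adding (9) and using $\frac74m^{1/4}\le3\nu^{1/4}$ proves (a).

(b) Let $u,v,e_1,\dots,e_N$ be an orthonormal basis, with $N=d-2$. Set

$$K_0=\Big(1-\frac3\nu\Big)K,\quad\gamma=\frac N{K_0},\quad w=\frac\gamma{1+2\gamma},\quad q=\frac{1+w}2,\quad p=\frac wq,$$

and define $c>0$ by $c^2=K_0p(1-q)(1-p)/(1-w)$. Note that $w<\frac12$, $p<\frac23$ and $c^2\le K$. Let $C=aa^T$, where

$$a=\begin{cases}\pm\sqrt{K_0q}\,e_j+\sqrt{K_0(1-q)}\,v+\sigma_1u&\text{with probability }\frac p{2N}\text{ for each sign and }j,\\ \sqrt{K_0}\,v-\sigma_2u&\text{with probability }1-p.\end{cases}$$

Choose $\sigma_1,\sigma_2$ so that $p\sigma_1\sqrt{K_0(1-q)}=(1-p)\sigma_2\sqrt{K_0}=c$. Then $p\sigma_1^2+(1-p)\sigma_2^2=1$. It follows that $\sigma_1^2\le1/p=\frac32+\frac{K_0}{2N}$ and $\sigma_2^2\le3$. Both are at most $3K/\nu$, so $\|a\|^2\le K$.

The matrix $H$ is diagonal in this basis. Its entries are $2$ on $u$, $1+K_0(1-w)$ on $v$, and $1+w/\gamma$ on each $e_j$. The quantity $\ell=a^TH^{-1}a$ takes one value on each type of sample, and these values satisfy

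$$\ell_1\ge\frac{K_0q\gamma}{\gamma+w}\ge\frac{K_0}4\ge4\ge\ell_2 .$$

Since $\Xi=H^{-1}\mathbb E[\ell aa^T]$ and $\ell\le K$, we have

$$u^T\Xi v=\tfrac12c(\ell_1-\ell_2),\qquad v^T\Xi u\ge0,\qquad u^T\Xi u\le K,\qquad v^T\Xi v\le K.$$

Thus $x=(u-v)/\sqrt2$ satisfies $x^T\Xi x\le K+c-c\ell_1/4$. Finally, the identity $q^2p(1-q)(1-p)=w(1-w)^2/4$ gives

$$(c\ell_1)^2\ge\frac{K_0^3\gamma^2w(1-w)}{4(\gamma+w)^2}=\frac{K_0^2}{16}\cdot\frac{NK_0}{N+K_0}\ge\Big(1-\frac3\nu\Big)^3\frac{K^2\nu}{16}.$$

Hence $c\ell_1/4\ge K\sqrt\nu/16-K$, and (b) follows. □

We next transfer these estimates to the matrix $A$ in (4). For sampling with replacement, $A$ is defined for any law.

**Lemma 3.** *Let $\delta=K/b$. Under either sampling scheme:*

*(a) Every unit vector $x$ satisfies $|x^T(A-I)x|\le\delta\big(\frac{\sqrt\nu}{16}+3\nu^{1/4}+\frac{\delta\sqrt m}2+\frac{1+\delta}4\big)$.*

*(b) $\|A-I\|_F\le\frac12\delta(1+\delta)\sqrt{d_{\rm eff}}$.*

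*Under sampling with replacement:*

*(c) If $\delta\le\frac12$, then $\|b(A-I)-\Xi\|\le K(1+5\sqrt{\delta m})$.*

*(d) If $\delta\le\frac1{12}$, then $\|(A-I)^t\|_F\le2^{-t-2}\sqrt{d_{\rm eff}}$ for all $t\ge1$.*

*Proof.* Let $C_1,\dots,C_b$ be the sample in random order, and let $\hat C$ be its mean. Set

$$Q=(I+\hat C)^{-1},\qquad Q_j=(I+\hat C-C_j/b)^{-1},\qquad Z_j=Q_j-Q.$$

Write $X=QC_1Q$ and $X'=Q_1C_1Q_1$. The resolvent identity gives

$$bZ_1=X+QC_1Q_1C_1Q/b=X'-Q_1C_1QC_1Q_1/b.$$

Therefore

$$X\preceq bZ_1\preceq(1+\delta)X,\qquad(1-\delta)X'\preceq bZ_1\preceq X',\qquad0\preceq Z_1\preceq\delta I.\tag{10}$$

By exchangeability, $\mathbb EX=\mathbb E[Q-Q^2]\preceq I/4$, and $\mathbb E\|X\|\le m$ as in (7). Operator convexity of the inverse gives $P=\mathbb EQ\succeq H^{-1}$. Hence $\operatorname{tr}\mathbb EX\le\operatorname{tr}(I-P)\le d_{\rm eff}$.

Let $\iota=0$ for sampling with replacement and $\iota=b/n$ for sampling without replacement. Put $Y=(1-\iota)C_1+\iota\hat C-\bar C$, so that $\|Y\|\le K$. Given the other $b-1$ sampled indices, $Y$ has mean zero. This is clear with replacement. Without replacement, $nY$ equals $(n-b+1)C_1$ minus the sum of the $n-b+1$ matrices from which $C_1$ is drawn.

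Thus $\mathbb E[Q_1Y]=0$. Exchangeability also gives $\mathbb E[QY]=\mathbb E[Q(\hat C-\bar C)]=I-A$. Subtracting,

$$A-I=\mathbb E[Z_1Y].\tag{11}$$

(a) By (11) and exchangeability,

$$b(A-I)=(1-\iota)\big(\mathbb E[XC_1]+\mathbb E[(bZ_1-X)C_1]\big)+\mathbb E\Big[\sum_jZ_j(\iota\hat C-\bar C)\Big].$$

The term $\mathbb E[XC_1]$ is the expectation of $\Xi$ at the empirical law of the batch, so Lemma 2(a) applies to it. The second expectation has norm at most $\delta K\sqrt m/2$, by (6) and (10). The third has norm at most $(1+\delta)K/4$, because $0\preceq\sum_jZ_j\preceq(1+\delta)(Q-Q^2)$.

(b) Apply (6) to (11), using $\mathbb EZ_1\preceq(1+\delta)\mathbb EX/b$.

(c) Now $Q_1$ is independent of $C_1$, and (10) gives $X'\preceq(1+4\delta)X\preceq3X$. By (6), (10) and (11),

$$\|b(A-I)-\mathbb E[X'C_1]\|\le K+\tfrac32\delta K\sqrt m.$$

Let $\Delta=Q_1-H^{-1}$. Since $Q_1^2\preceq Q^2+2\delta I$ and $\mathbb EX'\preceq\mathbb E[Q-Q^2]+\delta I$,

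$$\mathbb E[\Delta H\Delta]=\mathbb EQ_1^2+\mathbb EX'-2\mathbb EQ_1+H^{-1}\preceq H^{-1}-P+3\delta I\preceq3\delta I.$$

Write

$$\mathbb E[X'C_1]-\Xi=\mathbb E[\Delta C_1Q_1C_1]+\mathbb E[H^{-1}C_1\Delta C_1].$$

By (5), the first term has norm at most $\sqrt{3\delta}\cdot K\sqrt{3m}$. For a unit vector $v$, independence gives

$$\mathbb E\,v^TC_1\Delta C_1\Delta C_1v\le\min\big\{K^2\operatorname{tr}\mathbb E[\Delta\bar C\Delta],\ K^3\|\mathbb E\Delta^2\|\big\}\le3\delta K^2m.$$

By (5) and (7), the second term therefore has norm at most $\frac12K\sqrt{3\delta m}$. Summing the three estimates proves (c).

(d) Since $Z_1^2\preceq\delta Z_1$, we have

$$Q_1^2\preceq(1+\delta)Q^2+(1+\delta^{-1})Z_1^2\preceq(1+\delta)(Q^2+Z_1).$$

Also $\mathbb EZ_1\preceq(1+\delta)P/b$ and $1/b\le\delta$. With $P_1=\mathbb EQ_1\succeq P$, it follows that

$$P_1HP_1\preceq\mathbb E[Q_1HQ_1]=\mathbb EQ_1^2+\mathbb EX'\preceq(1+6\delta)P\preceq\tfrac32P_1.$$

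Hence $H^{-1}\preceq P\preceq\frac32H^{-1}$, and $E=H^{1/2}PH^{1/2}-I$ has norm at most $\frac12$. Applying (6) with $W=H^{1/2}$ gives

$$\|H^{1/2}(A-I)\|_F\le\delta(1+\delta)\sqrt{3d_{\rm eff}/2}\le\tfrac18\sqrt{d_{\rm eff}}.$$

The claim follows from $(A-I)^t=H^{-1/2}E^{t-1}H^{1/2}(A-I)$. □

**Lemma 4.** *There is an absolute constant $\nu_0$ such that, for $d,K,b$ as in Theorem 2, some rank-one law sampled with replacement has $x^TAx<0$ for some $x$.*

*Proof.* Put $s=b/K$ and $s_0=2^{16}$. We distinguish three ranges of $b$.

First let $s\ge s_0$. Lemmas 2(b) and 3(c) give

$$s\,x^TAx\le s+4+8\sqrt{\nu/s}-\sqrt\nu/16.$$

The right side is convex in $s$. For all $\nu$ above an absolute constant $\nu_1$, it is negative at $s_0$ and at $s_1=\sqrt\nu/16-50\nu^{1/4}$. At the latter point we use $s_1\ge\sqrt\nu/32$ and $8\sqrt{32}<46$. It is therefore negative on $[s_0,s_1]$.

Next let $2s_0\nu_1\le b<s_0K$. Take $\nu_0\ge2\nu_1$ and put $K'=b/s_0<K$. Both $d$ and $K'$ are at least $2\nu_1$, so $dK'/(d+K')\ge\nu_1$. The first case applies with $K'$ in place of $K$.

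Only boundedly many values of $b$ remain. Fix unit vectors $v,w$ at an angle $\pi/4$, and let $C$ equal $Kvv^T$ or $ww^T$ with equal probability. Any batch containing the first matrix has $\|Qv\|^2\le v^TQv\le b/K$. Hence, as $K\to\infty$,

$$A/K\to\tfrac12zv^T,\qquad z=2^{-b}(I+ww^T)^{-1}v.$$

The vector $z$ is not parallel to $v$, so $x=z/\|z\|-v$ has $x^Tz>0>x^Tv$. Thus $x^TAx<0$ for all large $K$, independently of $d$. Since $K>\nu$, enlarging $\nu_0$ completes the proof. □

## B LEMMAS ON THE ITERATES

We use the ODE method (Ljung, 1977), with errors measured relative to $\|x_k\|$. Constants in this section may depend on the problem, the hyper-parameters other than $\eta$, and any fixed radius or time horizon. They do not depend on $\eta$, $k$ or $x_0$.

In both algorithms $p_k=Q_k(x_k)V_k$. The random matrix function $Q_k(\cdot)$ is determined by the Hessian batches of step $k$. It is uniformly Lipschitz, and its norm is at most a constant $q_0$. Unrolling (3) gives

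$$x_{k+1}=x_k-\eta\,\frac{\sum_{j=0}^kw_jp_{k-j}}{\big(\sum_{j=0}^kw_j'g_{k-j}^2\big)^{1/2}+\epsilon}.\tag{12}$$

Here $w_0=1-\alpha_1\beta_1$ and $w_j=\alpha_1(1-\beta_1)\beta_1^j$ for $j\ge1$. The weights $w_j'$ are defined likewise from $\alpha_2,\beta_2$. Both infinite sequences sum to one.

Extend the independent batches to negative times, and let $\mathcal F_k$ be generated by the batches before step $k$. Define the frozen update

$$\Phi_k(x)=D_k(x)\sum_{j\ge0}w_jQ_{k-j}(x)\nabla F(x),$$

$$D_k(x)=\operatorname{diag}\Big(\Big(\sum_{j\ge0}w_j'\,(\nabla F_{\mathcal S_{k-j}}(x))^2\Big)^{1/2}+\epsilon\Big)^{-1}.$$

Fix $\theta\in(\max\{\beta_1,\sqrt{\beta_2}\},1)$. The square root above is a weighted Euclidean norm in each coordinate. Consequently, on each fixed ball about $0$:

- **(F1)** $D_k$ and $\Phi_k$ are uniformly Lipschitz, and $\Phi_k(0)=0$.
- **(F2)** Changing any of the batches at times at most $k-j$ changes $\Phi_k(x)$ by $O(\theta^j\|x\|)$.

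Let $\bar D(x)=\mathbb ED_k(x)$, $\Phi=\mathbb E\Phi_k$ and $\mathcal A=\mathbb E[Q_k(0)]H$. For Algorithm 1, $\mathcal A=A$. Independence of the gradient and Hessian batches gives $\Phi(x)=\bar D(x)\mathbb E[Q_k(x)]\nabla F(x)$. Let $\varphi_\tau$ be the flow of $\dot x=-\Phi(x)$. For fixed $\tau$,

$$\varphi_\tau(x)=e^{\tau J}x+O(\|x\|^2),\qquad J=-\bar D(0)\mathcal A.\tag{13}$$

**Lemma 5.** *Fix $R,\tau,\xi>0$, and let $\Lambda=6\kappa q_0/\epsilon$. There is $c>0$ such that the following hold for all sufficiently small $\eta$ and all $k\ge0$.*

*(a) $\|x_{k+1}-x_k\|\le\Lambda\eta\|x_k\|$.*

*(b) If $\|x_k\|\le R$, then $x_{k+1}=x_k-\eta\Phi_k(x_k)+O(\eta(\eta+\theta^k)\|x_k\|)$.*

*(c) If $\|x_k\|\le R$ and $N=\lceil\tau/\eta\rceil$, then*

$$\mathbb P\big(\|x_{k+N}-\varphi_\tau(x_k)\|>\xi\|x_k\|\ \big|\ \mathcal F_k\big)\le e^{-c/\eta}.$$

*Proof.* (a) Put $\lambda=(1-\Lambda\eta)^{-1}$ and assume the claim for all earlier steps. Then, for $j\le k$,

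$$\|x_{k-j}\|\le\lambda^j\|x_k\|,\qquad\|x_{k-j}-x_k\|\le(\lambda^j-1)\|x_k\|.\tag{14}$$

Hence $\|V_{k-j}\|\le3\kappa\lambda^{j+M}\|x_k\|$. For small $\eta$ we have $\sum_jw_j\lambda^{j+M}\le2$, so (12) completes the induction.

(b) By (14), $\|V_{k-j}-\nabla F(x_k)\|\le3\kappa(\lambda^{j+M}-1)\|x_k\|$. Both $\sum_jw_j(\lambda^{j+M}-1)$ and $(\sum_jw_j'(\lambda^j-1)^2)^{1/2}$ are $O(\eta)$. Replacing all past iterates in (12) by $x_k$ therefore changes the quotient by $O(\eta\|x_k\|)$. Extending the sums to negative times changes it by $O(\theta^k\|x_k\|)$.

(c) The points $y_i=\varphi_{i\eta}(x_k)$ are $\mathcal F_k$-measurable. For $i\le N$, both $y_i$ and $x_{k+i}$ are $O(\|x_k\|)$, and $y_{i+1}=y_i-\eta\Phi(y_i)+O(\eta^2\|x_k\|)$. Part (b) on a larger ball, (F1) and the discrete Gronwall inequality give

$$\|x_{k+N}-\varphi_\tau(x_k)\|=O\Big(\eta\|x_k\|+\eta\max_{l\le N}\|\Sigma_l\|\Big),\qquad\Sigma_l=\sum_{i<l}\big(\Phi_{k+i}(y_i)-\Phi(y_i)\big).$$

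By (F2), $\mathbb E[\Sigma_l\mid\mathcal F_k]=O(\|x_k\|)$, and changing the batches of one step changes $\Sigma_l$ by $O(\|x_k\|)$.

McDiarmid's (1989) inequality states that a function of $N$ independent variables, each affecting it by at most $a$, deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/(Na^2)}$. Apply it to each coordinate of each $\Sigma_l$, with $z$ a small multiple of $\|x_k\|/\eta$. A union bound proves (c). □

**Lemma 6.** *(a) If $\bar D(0)\mathcal A$ has only eigenvalues with positive real part, the method is locally stable. This holds whenever $\mathcal A+\mathcal A^T\succ0$.*

*(b) If the $f_i$ are quadratic and $\|\mathcal A-I\|_F<1$, the method converges at every radius.*

*Proof.* We first show that convergence at radius $R$ follows if, for some $\tau$,

$$\|\varphi_\tau(x)\|\le\|x\|/4\quad\text{whenever }\|x\|\le R.\tag{15}$$

For small $\eta$, Lemma 5(a,c) with $\xi=1/8$ gives $\mathbb E[\|x_{k+N}\|\mid\mathcal F_k]\le\|x_k\|/2$ on $\{\|x_k\|\le R\}$. Thus $2^j\|x_{jN}\|$, stopped when it first exceeds $R$, is a nonnegative supermartingale. It ever exceeds $R$ with probability at most $\|x_0\|/R$. Lemma 5(a) controls the intermediate iterates, and Definition 1 follows.

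(a) By (13), condition (15) holds for large $\tau$ and then small $R$. If $\mathcal A+\mathcal A^T\succ0$, then $x^T\bar D(0)^{-1}x$ is a strict Lyapunov function for $\dot x=Jx$, which gives the eigenvalue condition.

(b) We use a weighted maximum norm, as in Chazan & Miranker (1969). Let $E$ be the entrywise absolute value of $\mathcal A-I$. Since $\|E\|<1$, the vector $\omega=\sum_{j\ge0}E^j\mathbf 1$ is finite and positive. It satisfies $E\omega=\omega-\mathbf 1\le(1-s)\omega$ for some $s>0$.

Put $\|x\|_\omega=\max_i|x_i|/\omega_i$. The flow is $\dot x=-\bar D(x)\mathcal Ax$, so every coordinate attaining this maximum satisfies

$$\frac{d}{dt}\frac{|x_i|}{\omega_i}\le-s\bar D_{ii}(x)\|x\|_\omega .$$

Trajectories starting in a given ball therefore stay in a bounded set. On that set the $\bar D_{ii}$ are bounded below by a positive constant. The trajectories decay at a uniform exponential rate, which gives (15). □

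**Lemma 7.** *Consider Algorithm 1 with quadratic $f_i$. Suppose that $J$ has an eigenvalue with positive real part, and that the possible matrices $Q_{\mathcal T}=(\nabla^2F_{\mathcal T})^{-1}$ span the symmetric matrices. Then there is $r>0$ such that $\limsup_k\|x_k\|\ge r$ almost surely, for all small $\eta$ and all $x_0\ne0$.*

*Proof.* By Lemma 5(a), no iterate is zero. Let $\Pi$ be the spectral projection of $J$ for the eigenvalues with positive real part. Define the cone

$$\mathcal C=\{x:\|x-\Pi x\|\le\|\Pi x\|\}.$$

We show that entering this cone is much more likely than leaving it.

*Step 1: growth.* Fix $\vartheta>0$. On vectors with $\|\Pi x\|\ge\vartheta\|x\|$, the component $\Pi e^{\tau J}x$ grows exponentially in $\tau$, while the complementary component grows at most polynomially. For large $\tau$, every point within distance $\|x\|$ of $e^{\tau J}x$ therefore lies in $\mathcal C$ and has norm at least $3\|x\|$.

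By (13) and Lemma 5(c), there are $r_\vartheta,c_\vartheta>0$ such that

$$\mathbb P\big(x_{k+\lceil\tau/\eta\rceil}\in\mathcal C,\ \|x_{k+\lceil\tau/\eta\rceil}\|\ge3\|x_k\|\ \big|\ \mathcal F_k\big)\ge1-e^{-c_\vartheta/\eta}\tag{16}$$

whenever $\|x_k\|\le r_\vartheta$ and $\|\Pi x_k\|\ge\vartheta\|x_k\|$. For $x_k\in\mathcal C$ we may take $\vartheta=1/2$. Put $c_0=c_{1/2}$.

*Step 2: entering the cone.* Fix a gradient batch $\mathcal S$, and let $D=\operatorname{diag}(|\nabla F_{\mathcal S}(0)|+\epsilon)^{-1}$. For $x\ne0$, the vectors $Q_{\mathcal T}Hx$ span $\mathbb R^d$. By compactness, there is $a>0$ such that

$$\max_{\mathcal T}\|\Pi DQ_{\mathcal T}Hx\|\ge a\|x\|\quad\text{for all }x.$$

Choose a maximizing $\mathcal T$ for $x_k$, and let $s\in(0,1]$. The next $N=\lceil s/\eta\rceil$ pairs of batches all equal $(\mathcal S,\mathcal T)$ with probability at least $\pi_0^N$, where $\pi_0>0$ is the least probability of a pair. On this event, Lemma 5(a,b) and (F2) give, for $\|x_k\|\le1$,

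$$x_{k+N}=x_k-sDQ_{\mathcal T}Hx_k+O\big((s^2+\|x_k\|+\eta)\|x_k\|\big),$$

with a constant independent of $s$.

Fix $s$ sufficiently small, with $s\log(1/\pi_0)<c_0/4$. Then, for small $\|x_k\|$ and $\eta$,

$$\|\Pi(x_{k+N}-x_k)\|\ge\tfrac12as\|x_k\|,\qquad\|x_{k+N}\|\le2\|x_k\|.$$

If $\|\Pi x_k\|\ge as\|x_k\|/4$, apply (16) at time $k$ with $\vartheta=as/8$. Otherwise, on the event above, apply it at time $k+N$ with the same $\vartheta$.

We obtain a radius $r\in(0,r_{1/2}]$, independent of $\eta$, with the following property. Whenever $\|x_k\|\le r$, the iterate after an $\mathcal F_k$-measurable number $O(1/\eta)$ of further steps lies in $\mathcal C$ with conditional probability at least $e^{-c_0/(3\eta)}$.

*Step 3: escape.* Start at any deterministic time $k_0$. While $\|x_{k_i}\|\le r$, define $k_{i+1}$ by Step 1 if $x_{k_i}\in\mathcal C$, and by Step 2 otherwise. By Lemma 5(a), $\log\|x\|$ changes by at most a constant $c'$ between these times. Set

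$$W_i=-\log\|x_{k_i}\|+\Gamma\,\mathbf 1\{x_{k_i}\notin\mathcal C\},\qquad\Gamma=e^{c_0/(2\eta)}.$$

Inside the cone, the conditional drift of $W_i$ is at most

$$-(1-e^{-c_0/\eta})\log3+(c'+\Gamma)e^{-c_0/\eta}.$$

Outside the cone, it is at most $c'-\Gamma e^{-c_0/(3\eta)}$. Both bounds are at most $-1$ for small $\eta$.

Up to and including the first index with $\|x_{k_i}\|>r$, we have $W_i\ge-\log r-c'$. By optional stopping, that index is finite almost surely. Since $k_0$ was arbitrary, the lemma follows. □

## C PROOFS OF THE THEOREMS

### C.1 PROOF OF THEOREM 1

The hypothesis gives $\delta=K/b\le\min\{16/\sqrt\nu,1/15\}$. Hence

$$\frac{\delta\sqrt m}2+\frac{1+\delta}4\le8\sqrt2+\frac4{15}<12\nu^{1/4}.$$

By Lemma 3(a), $x^TAx>0$ for every unit vector $x$. Lemma 6(a) now applies. □

### C.2 PROOF OF THEOREM 2

Take the rank-one law of Lemma 4 and rotate it so that $A_{11}<0$ in the standard basis $e_1,\dots,e_d$. Give its feature vectors the label $0$. With small positive probabilities, add the following data:

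- the features $0$ and $(e_i+e_j)/2$ for $i\le j$, all with label $0$;
- the feature $(0,1,\dots,1)/\sqrt d$, with labels $\sigma$ and $-\sigma$ equally likely.

The matrix $A$ is continuous in the probabilities and does not depend on $\sigma$. We can therefore choose all probabilities rational while keeping $A_{11}<0$.

Realize this distribution as a finite dataset, and replicate it until each data point occurs at least $\max\{b,B\}$ times. As the replication factor grows, the matrix $A$ for sampling without replacement tends to the one for sampling with replacement. Thus $A_{11}<0$ under either scheme. The labels cancel, so $x_*=0$.

A batch may consist of $b$ copies of one feature $a$, in which case $Q_{\mathcal T}=I-aa^T/(1+\|a\|^2)$. For the features $0$ and $(e_i+e_j)/2$, these matrices span the symmetric matrices.

It remains to choose $\sigma$. Every gradient $\nabla f_i(0)=-y_ia_i$ has first coordinate zero, so $\bar D_{11}(0)=1/\epsilon$. Almost surely, some batch in the definition of $D_k(0)$ contains exactly one nonzero label. Its weight $w_j'$ is positive because $\alpha_2>0$. Hence all other diagonal entries of $D_k(0)$ tend to zero as $\sigma\to\infty$. By dominated convergence,

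$$J=-\bar D(0)A\longrightarrow-\epsilon^{-1}e_1e_1^TA.$$

The limit has the eigenvalue $-A_{11}/\epsilon>0$. For a sufficiently large finite $\sigma$, the matrix $J$ therefore has an eigenvalue with positive real part. Lemma 7 completes the proof. □

### C.3 PROOFS OF THEOREMS 3 AND 4

For Theorem 3, put $s=b/K$, so that $\frac12\sqrt{d_{\rm eff}}\le s-1$. Lemma 3(b) gives

$$\|\mathcal A-I\|_F=\|A-I\|_F\le\frac{(s+1)(s-1)}{s^2}<1.$$

For Theorem 4, independence of the inner batches gives $\mathbb E[Q_k(0)]=\sum_{j<t}(I-A)^jP$. Hence $\mathcal A=I-(I-A)^t$, and Lemma 3(d) yields $\|\mathcal A-I\|_F\le\frac14$.

In both cases $\|\mathcal A-I\|_F<1$, which also implies $\mathcal A+\mathcal A^T\succ0$. Lemma 6(a) gives local stability, and Lemma 6(b) gives convergence at every radius for quadratic components. □
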